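# Half a Moon in a Puddle: Which Convex Fences Can Hold a Fixed-Wing Aircraft in Constant Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed-wing aircraft waiting inside a geofence must keep flying, and wind changes the room it needs. We consider planar flight at constant airspeed and bounded turn rate, in a constant nonzero wind slower than the airspeed. We determine all compact convex fences in which some flight can last forever. They are the fences that contain a translate of a half-moon, of a member of an explicit one-parameter family of figure-eights, or of a mirror image of one of these. In winds below $2/\pi$ of the airspeed, no pattern can be omitted from this list. From $2/\pi$ on, the figure-eights suffice. Exact criteria follow for discs and for rectangles aligned with the wind, as does the best error bound valid for following every closed path.

## I. INTRODUCTION

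Small fixed-wing aircraft often have to wait in confined airspace while the wind is comparable to their airspeed. The guidance law of Furieri et al. [1] tracks a path when the wind allows it and otherwise turns the nose into the wind. It was later extended with airspeed compensation [2].

These two regimes suggest very different answers to how much room the aircraft needs. Let $w$ be the ratio of windspeed to airspeed and $R$ the minimum turn radius in still air. The gain bound of [1] reflects the fact that the smallest trackable circle has radius $(1+w)^2R$, which approaches $4R$ as $w\to1$. Yet at $w=1$ the safety configuration of [1] is a hover and needs no room at all. This leads to our question: *which regions can hold the aircraft forever?*

A common approach is to propose a pattern and measure it. The tightest turns in wind are trochoids [3]. Ding et al. [4] use a symmetric weave to stay near a uniformly moving convoy, an equivalent problem, and relate its radius to the speed ratio. Closest to our work, Lim et al. [5] compare periodic trochoidal paths, including the symmetric figure-eight, by their enclosing radius, and select among them according to the wind. Such constructions show that certain fences are large enough. They do not decide a fence in which none of the proposed patterns fits.

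In still air, necessary conditions come from the "moon in a puddle" theorem of Pestov and Ionin [6]: a simple closed curve of curvature at most one encloses a unit disc. This theorem also underlies the reachability theory for convex polygons in [7]. To our knowledge, no counterpart is known in wind.

The main contribution of this paper is such a counterpart for convex fences (Theorem 1). It covers all flights, periodic or not. It shows that the known patterns are optimal for discs (Theorem 2), whereas a continuum of oblique figure-eights is indispensable for other fences when $0<w<2/\pi$ (Theorem 3).

**Notation.** We write $\mathbf T(c)=(\cos c,\sin c)$ and $\mathbf N(c)=(-\sin c,\cos c)$. Angles are real numbers and are not reduced modulo $2\pi$. The *width of a set across course $c$* is the length of its projection on $\mathbf N(c)$. *Mirror image* means reflection in the wind axis.

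## II. PROBLEM DEFINITION

### A. Vehicle model

We use the unicycle model of [1] with bounded normal acceleration, in units where the airspeed and $R$ equal one. The wind is $(-w,0)$, so heading zero points into it. A *flight* is a position $\mathbf r(t)$ and a Lipschitz heading $\theta(t)$ with

$$\dot{\mathbf r}=\mathbf V(\theta):=(\cos\theta-w,\ \sin\theta),\qquad |\dot\theta|\le1 .$$

Translates and mirror images of flights are flights.

### B. Control objective

**Holding Objective.** A compact set $K$ is *holdable* if some flight satisfies $\mathbf r(t)\in K$ for all $t\ge0$. The initial state may be chosen freely.

For $w=1$ a single point is holdable, and for $w>1$ no compact set is. From now on $0<w<1$.

### C. The tightest turn

A left turn at full rate traces a translate of

$$\mathbf Z(\theta)=(X(\theta),-\cos\theta),\qquad X(\theta)=\sin\theta-w\theta ,$$

since $\mathbf Z'=\mathbf V$. A right turn at full rate traces a translate of $-\mathbf Z$.

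Let $\alpha=\arccos w$, and let $\theta_0\in(\alpha,\pi)$ solve $\sin\theta_0=w\theta_0$. Then $X>0$ on $(0,\theta_0)$ and $X<0$ on $(\theta_0,2\pi]$. We also use

$$u(\kappa)=\sqrt{1-\kappa^2}-\kappa\arccos\kappa .$$

This function is strictly decreasing, with $u(0)=1$, $u(w)=X(\alpha)$ and $u(-w)=u(w)+\pi w$.

The *course* is the direction of the groundspeed. Course $c$ requires the heading

$$h(c)=c-\arcsin(w\sin c).$$

The map $h$ is an odd increasing diffeomorphism that fixes the multiples of $\pi$. Put $\mathbf Y=\mathbf Z\circ h$. Then $\mathbf Y'=\sigma\mathbf T$, where $\sigma$ is smooth, positive and $2\pi$-periodic.

For a point $\mathbf C$, its signed distance from the tangent line of course $c$ is

$$q(c)=\mathbf N(c)\cdot(\mathbf C-\mathbf Y(c)).$$

We have $q'=-\mathbf T\cdot(\mathbf C-\mathbf Y)$ and $q''+q=\sigma>0$. Variation of constants gives

$$q(c)>q(m)\cos(c-m)+q'(m)\sin(c-m)\qquad\text{for }0<|c-m|\le\pi. \tag{1}$$

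With $\kappa=w\sin c$, substitution gives

$$q(c)=\mathbf N(c)\cdot\mathbf C+\sqrt{1-\kappa^2}+\kappa\arcsin\kappa-\kappa c. \tag{2}$$

Consequently,

$$q(c+2\pi)=q(c)-2\pi w\sin c, \tag{3}$$

$$q(c)=u(w\sin c)+g(c),\qquad q(c-\pi)=u(w\sin c)-g(c), \tag{4}$$

where

$$g(c)=\mathbf N(c)\cdot\mathbf C-w\left(c-\tfrac\pi2\right)\sin c=\mathbf N(c)\cdot\left(\mathbf C-\mathbf Z(c-\tfrac\pi2)\right). \tag{5}$$

## III. THE HOLDING PATTERNS

### A. The half-moon

The *half-moon* $M$ is the full turn $\mathbf Z([0,2\pi])$ followed by the straight upwind leg from $\mathbf Z(2\pi)$ to $\mathbf Z(0)$. It is a closed flight. It is convex because its course increases by exactly $2\pi$.

### B. Figure-eights

Suppose that $\mathbf C$, $B$ and $A$ satisfy

$$0<A-B\le2\pi,\qquad q(B)=q(A)=0,\qquad q\ge0\ \text{ on }[B,A]. \tag{6}$$

Then $\lambda_B=q'(B)$ and $\lambda_A=-q'(A)$ are nonnegative, and

$$\mathbf Y(B)=\mathbf C+\lambda_B\mathbf T(B),\qquad \mathbf C=\mathbf Y(A)+\lambda_A\mathbf T(A).$$

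The aircraft can therefore fly straight from $\mathbf C$ to $\mathbf Y(B)$, turn left to course $A$, and fly straight back to $\mathbf C$. It can then fly the reflection of this lobe through $\mathbf C$, turning right. We call this closed flight an *eight* with centre $\mathbf C$.

Every eight has the following properties.

- We have $A-B>\pi$, by (1) with $m=B$.
- We have $q>0$ on $(B,A)$. An interior zero would be a double zero within distance $\pi$ of $A$ or $B$, contradicting (1).
- If $A-B=2\pi$, then $(\lambda_A+\lambda_B)\mathbf T(B)=(2\pi w,0)$. In this case $B\in2\pi\mathbb Z$ and the first lobe is a translate of $M$.

The eights with $\lambda_A=0$ form a one-parameter family.

**Lemma 1.** *Let $a\in(0,2\pi]$, $A=h^{-1}(a)$ and $\mathbf C=\mathbf Z(a)$. A number $B$ satisfying (6) exists if and only if $a\ge\theta_0$. It is then unique, and $-\pi\le B\le0$, with $B=0$ exactly when $a=2\pi$.*

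*Proof.* Here $q(A)=q'(A)=0$, so $q(c)>0$ for $0<|c-A|\le\pi$. Thus $B$ must be the largest zero below $A$. It exists exactly when $q\le0$ somewhere in $[A-2\pi,A)$.

If $a\ge\pi$, then $q(A-2\pi)=2\pi w\sin A\le0$. If $\theta_0\le a<\pi$, then $q(-A)=2X(a)\sin A\le0$. In both cases $B$ exists and $B\ge-\pi$.

For $0<c<A-\pi$, (3) gives $q(c)=q(c+2\pi)+2\pi w\sin c>0$. Hence $q>0$ on $(0,A)$. Since $q(0)=1-\cos a$, the remaining claims about $B$ follow.

Now let $a<\theta_0$. We know that $q>0$ on $[0,A)$. On $[A-2\pi,-\pi]$, the terms $q(c+2\pi)$ and $2\pi w\sin c$ are nonnegative and do not vanish together, so $q>0$. On $(-\pi,0)$,

$$q(c)=\mathbf N(c)\cdot(\mathbf Y(-A)-\mathbf Y(c))-2X(a)\sin c>0,$$

because (1), applied to the point $\mathbf Y(-A)$, makes the first term nonnegative. So no $B$ exists. ∎

We denote this eight by $E_a$. It consists of a left turn up to heading $a$, an immediate right turn, and one straight leg. In the *symmetric eight* $E_{\theta_0}$ the leg vanishes, and the heading swings between $\pm\theta_0$.

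The next lemma describes the convex hull of an eight.

**Lemma 2.** *For an eight with $A-B<2\pi$, the function $g$ has exactly one zero $\gamma$ in $(B+\pi,A)$. For $c\in[\gamma-\pi,\gamma]$, the width of the eight across course $c$ is $2q(c)$.*

*Proof.* By (4), $2g(c)=q(c)-q(c-\pi)$, so $g(B+\pi)>0>g(A)$. At a zero $c$ between these points, put $x=A-c$ and $y=c-\pi-B$. Then $x,y>0$ and $x+y<\pi$. Applying (1) from $c$ to $A$, and from $c-\pi$ to $B$, gives

$$2g'(c)=q'(c)-q'(c-\pi)<-q(c)(\cot x+\cot y)<0 .$$

So the zero is unique.

The extreme values of $\mathbf N(c)\cdot\mathbf r$ on the eight occur at courses congruent to $c$ modulo $\pi$. The width is therefore twice the largest value of $q$ at such courses in $[B,A]$. For $c\in[\gamma-\pi,\gamma]$, the sign of $g$ shows that this value is $q(c)$. ∎

### C. Characterisation of holdable fences

The *listed patterns* are $M$, the eights $E_a$ with $\theta_0\le a<3\pi/2$, and their mirror images. Patterns that differ by a translation are identified.

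**Theorem 1.** *Let $0<w<1$. A compact convex set is holdable if and only if it contains a translate of a listed pattern.*

Sufficiency is immediate, since every pattern is a closed flight. Necessity is proved in the Appendix.

## IV. DISCS AND RECTANGLES

The two radii below come from known patterns, and selecting a pattern by the wind ratio is the idea of [5]. What Theorem 1 adds is that no flight does better.

**Theorem 2.** *Let $0<w<1$.*

*(a) A disc is holdable if and only if its radius is at least*

$$\rho(w)=\min\left\{\sqrt{1-w^2}+w\arccos(-w),\ \ 1-\cos\theta_0\right\}.$$

*(b) A rectangle with side $\ell_x$ along the wind and side $\ell_y$ across it is holdable if and only if*

$$\big(\ell_x\ge2u(-w)\text{ and }\ell_y\ge2\big)\quad\text{or}\quad\big(\ell_x\ge2u(w)\text{ and }\ell_y\ge2(1-\cos\theta_0)\big).$$

*Proof.* The two pairs in (b) are the dimensions of $M$ and of $E_{\theta_0}$. By Lemma 1, $E_a$ contains $\mathbf Z(0)$, $\mathbf Z(\alpha)$ and their reflections through $\mathbf Z(a)$. Its dimensions are therefore at least

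$$2(u(w)-X(a))\qquad\text{and}\qquad2(1-\cos a). \tag{7}$$

For $a\le\pi$, these are at least the dimensions of $E_{\theta_0}$. For $\pi<a<3\pi/2$ we have $X(a)<-\pi w$ and $\cos a<0$, so they exceed those of $M$. Theorem 1 now gives (b) and the lower bound in (a).

For the upper bound, first take $\mathbf C=(-\pi w,-w)$. Then

$$\frac{d}{d\theta}\,\tfrac12\|\mathbf Z-\mathbf C\|^2=w(\pi-\theta)(\cos\theta-w).$$

On $M$, the distance from $\mathbf C$ is thus greatest at $\theta=\alpha$ and $\theta=2\pi-\alpha$, where it equals $u(-w)$.

Next take $\mathbf C=\mathbf Z(\theta_0)$. The same derivative is

$$X(\theta)(\cos\theta-w)-(\cos\theta-\cos\theta_0)\sin\theta .$$

It is nonpositive on $[0,\theta_0]$, because $\cos\theta_0<w$ and $0\le X(\theta)\le\sin\theta$. By symmetry, $E_{\theta_0}$ lies within $1-\cos\theta_0$ of its centre. ∎

The first radius in (a) increases with $w$, and the second decreases. Numerically, they meet at $w\approx0.352$, where $\rho\approx1.616$. As $w\to1$ we have $\rho(w)\sim3(1-w)$, so the required room shrinks continuously to the hover of [1]. At the ratio $w=12/14$ simulated in [1], $\rho\approx0.42$, while the smallest trackable circle has radius about $3.45$.

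**Remark.** Theorem 1 fails without convexity, even for fences without holes. Take $\mathbf C=\mathbf Z(\theta_0)+(0,s)$ with $s>0$. This adds $s\cos c$ to the function $q$ of $E_{\theta_0}$ and gives a longer symmetric eight. Its two filled lobes form a holdable set of along-wind width $2u(w)$. By (7), the only listed pattern this narrow is $E_{\theta_0}$. That pattern does not fit, because its two widest along-wind chords are $2s$ closer together than those of the set.

## V. WHICH PATTERNS ARE NEEDED

**Theorem 3.** *If $0<w<2/\pi$, the convex hull of a listed pattern contains no translate of any other listed pattern. The minimal holdable convex sets are then exactly the translates of these hulls. If $2/\pi\le w<1$, both half-moons can be dropped from Theorem 1.*

We prove the two cases in turn.

### A. The lower wind case

For $w<2/\pi$ we have $\theta_0>\pi/2$, so $\cos a<0$ for every listed $E_a$. Let $\gamma$ be given by Lemma 2.

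First, $0<\gamma<\pi$. The lower bound follows from $B\ge-\pi$. The upper bound is clear if $A\le\pi$. Otherwise $\pi\in(B+\pi,A)$ and $g(\pi)=\cos a<0$, which again gives $\gamma<\pi$.

By (5), the function

$$\frac{g(c)}{\sin c}=-X(a)-\cos a\,\cot c-w\left(c-\tfrac\pi2\right)$$

is strictly decreasing on $(0,\pi)$. Lemma 2 and (4) then show that the width of $E_a$ across any course $c\in(0,\pi)$ is

$$2u(w\sin c)+2|g(c)|. \tag{8}$$

It equals $2u(w\sin c)$ only at $c=\gamma$. We call $\gamma$ the *direction* of the eight.

Different listed eights have different directions. Indeed, $\gamma<A<\gamma+\pi$, and $\mathbf N(\gamma)\cdot\mathbf Z(a)$ is strictly increasing for $a\in(h(\gamma),h(\gamma+\pi))$. So the equation $g(\gamma)=0$ determines $a$. Moreover, $g(\pi/2)=-X(a)\ge0$ gives $\gamma\ge\pi/2$, with equality only for the symmetric eight. The mirror image has direction $\pi-\gamma$.

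By (8), every other listed eight is strictly wider than a given one across the direction of the latter. So are the half-moons, whose width across $c\in(0,\pi)$ is $2u(-w\sin c)$ by (4). Hence the hull of a listed eight contains no other pattern.

The hull of $M$ contains no listed eight, because its crosswind width is $2$ and $2(1-\cos a)>2$. It does not contain the mirror image of $M$, which encloses the same area and has its straight side on the opposite edge. The statement about minimal sets now follows from Theorem 1.

### B. The higher wind case

For $\mathbf C=(-\pi w,0)$ and $c\in[0,2\pi]$, formula (2) gives

$$q(c)=\sqrt{1-\kappa^2}+\kappa\arcsin\kappa+w(\pi-c)\sin c\ \ge\ 1 .$$

So $M$ encloses a unit disc. If $w\ge2/\pi$, then $1-\cos\theta_0\le1$, and $E_{\theta_0}$ fits in that disc by Section IV. ∎

The oblique eights can save considerable room. Take $w=0.3$ and a corridor at $45^\circ$ to the wind. The half-moon and the symmetric eight each need a width of about $2.71$. By (8), the eight with $a\approx3.35$, or its mirror image, needs only about $1.38$.

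## VI. GUIDANCE

A sampled feedback law joins any listed pattern. The courses flown in one lap fill an interval longer than $\pi$. The lap therefore contains three headings $\theta_1,\theta_2,\theta_3$ whose groundspeeds positively span the plane. For some constant $L$, every vector $\mathbf e$ can be written as

$$\mathbf e=\sum_i s_i\mathbf V(\theta_i),\qquad s_i\ge0,\qquad \sum_i s_i\le L\|\mathbf e\| .$$

The aircraft first turns to the initial heading of the pattern. At the start of each lap, it measures the vector $\mathbf e$ from its position to the desired starting point. It then flies the heading schedule of the pattern, holding each $\theta_i$ for an additional time $s_i$.

The error vanishes after one lap, although this transient may leave the fence. Moving the desired starting point between laps gives a path-following result that needs no curvature bound.

**Corollary 1.** *Let $0<w<1$, let $\mathbf p:\mathbb R\to\mathbb R^2$ be continuous and periodic, and let $\varepsilon>0$. From any initial state there are a flight and a continuous, nondecreasing, unbounded function $l(t)$ such that*

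$$\|\mathbf r(t)-\mathbf p(l(t))\|\le\rho(w)+\varepsilon$$

*for all large $t$. No constant smaller than $\rho(w)$ has this property for all such paths.*

*Proof.* Use the optimal pattern of Theorem 2(a), and fix a small $\delta>0$. After joining the pattern, use lap $n$ to move the centre of its enclosing disc from $\mathbf p(n\delta)$ to $\mathbf p((n+1)\delta)$. During that lap, let $l$ increase from $n\delta$ to $(n+1)\delta$. The inserted legs displace the aircraft by at most $2L\|\mathbf e\|$. Uniform continuity of $\mathbf p$ gives the bound for small $\delta$.

Conversely, staying within distance $d$ of a circle of radius $\eta$ forces $d+\eta\ge\rho(w)$. Let $\eta\to0$. ∎

## VII. CONCLUSIONS

In a constant nonzero wind slower than the airspeed, a compact convex fence that admits any perpetual flight admits one made of at most two full-rate turns and one straight leg per lap. The possible shapes form an explicit list, which has no redundant member when $w<2/\pi$.

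For $w\ge2/\pi$, we have not determined which eights can also be omitted. The model is planar and allows the turn rate to switch instantaneously. Bounded roll rate, varying winds and nonconvex fences are left for future work.

## APPENDIX: Proof of Necessity in Theorem 1

Let $K$ be compact and convex. The proof is organised as follows.

- Parts A and B describe flights by their tangent lines and give two ways to recognise a half-moon or an eight in $K$.
- Part C treats closed flights with finitely many reversals of the turn.
- Part D extends the conclusion to arbitrary flights.
- Part E reduces a general eight to a listed pattern.

Part A uses the support-function comparison familiar from Blaschke's rolling theorem [8]. The removal of the shortest swing in Part C borrows the idea of rainflow counting from fatigue analysis.

### A. Branches

Put $I(c)=\{\mathbf N(c)\cdot\mathbf x:\mathbf x\in K\}$. The line $\mathbf N(c)\cdot\mathbf x=p$ meets $K$ exactly when $p\in I(c)$.

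**Lemma 3.** *A closed regular $C^1$ curve lies in a compact convex set if all its tangent lines meet that set.*

*Proof.* Otherwise some linear function has a larger maximum on the curve than on the set. The tangent line at a maximum point misses the set. ∎

A *branch* is a continuous function $p$ on an interval of courses, with $p(c)\in I(c)$, that satisfies one of the following inequalities in the sense of distributions:

$$p''+p\le-\sigma\quad(\textit{left branch}),\qquad p''+p\ge\sigma\quad(\textit{right branch}).$$

Equality holds for the functions $\mathbf N\cdot(\boldsymbol\zeta+\mathbf Y)$ and $\mathbf N\cdot(\boldsymbol\zeta'-\mathbf Y)$ respectively, where $\boldsymbol\zeta,\boldsymbol\zeta'$ are constant vectors. These describe the tangent lines of full-rate turns.

The left inequality says that, near each $m$, the function $(p-\mathbf N\cdot\mathbf Y)/\cos(c-m)$ is concave in $\tan(c-m)$. Hence the minimum of two left branches is a left branch. Likewise, the maximum of two right branches is a right branch.

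**Lemma 4.** *Let $m$ be interior to the domain of a left branch $p$. There is $P=\mathbf N\cdot(\boldsymbol\zeta+\mathbf Y)$ with $P(m)=p(m)$ and $P\ge p$ on the part of the domain where $|c-m|\le\pi$. For a right branch, there is similarly $Q=\mathbf N\cdot(\boldsymbol\zeta'-\mathbf Y)$ with $Q(m)=p(m)$ and $Q\le p$ there.*

*Proof.* Take $f=\mathbf N\cdot\mathbf Y-p$ in the first case and $f=\mathbf N\cdot\mathbf Y+p$ in the second. Then $f''+f$ is a nonnegative measure. Variation of constants gives

$$f(c)\ge f(m)\cos(c-m)+f'(m+)\sin(c-m)\qquad\text{for }|c-m|\le\pi.$$

The right side is the scalar product of $\mathbf N(c)$ with a constant vector. ∎

### B. Recognising a pattern

**Lemma 5.** *If some branch is defined on $[2\pi n,2\pi n+2\pi]$ with $n\in\mathbb Z$, then $K$ contains a translate of $M$ or of its mirror image.*

*Proof.* By periodicity and mirror symmetry, assume that $p$ is a left branch on $[0,2\pi]$. Apply Lemma 4 at $m=\pi$. Since $M$ is convex and traversed counterclockwise, every $c\in[0,2\pi]$ satisfies

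$$\min_{\mathbf x\in M+\boldsymbol\zeta}\mathbf N(c)\cdot\mathbf x=P(c)\ge p(c)\ge\min I(c).$$

Hence $M+\boldsymbol\zeta\subset K$. ∎

A *lens* consists of a left branch $p_-$ and a right branch $p_+$ on an interval $[c_-,c_+]$, with $p_-=p_+$ at both ends and $p_-<p_+$ between them.

**Lemma 6.** *If a lens exists, then $K$ contains a translate of a half-moon or of an eight.*

*Proof.* Apply Lemma 4 to both branches at an interior point $m$, to be chosen below. Then $Q-P=2q$, where $q$ belongs to the point $\mathbf C=(\boldsymbol\zeta'-\boldsymbol\zeta)/2$. We have $q(m)>0$, and $q\le0$ at any end of the lens within distance $\pi$ of $m$.

*Subcase 1: $c_+-c_-\le2\pi$.* Take the midpoint for $m$. Then $q\le0$ at both ends.

*Subcase 2: $c_+-c_->2\pi$ and $\sin c_+\le0$.* Take $m=c_+-\pi$. Then $q(m+\pi)\le0$, and (3) gives $q(m-\pi)\le0$.

*Subcase 3: $c_+-c_->2\pi$ and $\sin c_-\ge0$.* Take $m=c_-+\pi$. Then $q(m-\pi)\le0$, and (3) gives $q(m+\pi)\le0$.

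In these three subcases, the component $(B,A)$ of $\{q>0\}$ containing $m$ lies in $[c_-,c_+]\cap[m-\pi,m+\pi]$. It therefore defines an eight. After translation by $\boldsymbol\zeta$, the tangent lines of this eight are given by $P$ and $Q$. On $[B,A]$,

$$p_-\le P\le Q\le p_+ .$$

All these lines meet $K$, so Lemma 3 applies.

*Subcase 4: $c_+-c_->2\pi$ and $\sin c_-<0<\sin c_+$.* Shift by a multiple of $2\pi$ so that $c_-\in(-\pi,0)$. Then $c_+>\pi$, and $\sin c_+>0$ forces $c_+>2\pi$. Lemma 5 applies. ∎

### C. Closed flights

**Lemma 7.** *Suppose that $K$ contains a periodic flight whose heading is piecewise linear with nonzero slopes. Then there is a lens, or a branch defined on all of $\mathbb R$.*

*Proof.* Wherever the heading is monotone, regard $p=\mathbf N(c)\cdot\mathbf r$ as a function of the course. Then

$$p'=-\mathbf T\cdot\mathbf r,\qquad p''+p=-\sigma/\dot\theta .$$

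Left turns thus give left branches, and right turns give right branches. If the turn never reverses, the branch is defined on $\mathbb R$.

Otherwise we obtain a *chain*: a sequence of alternately left and right branches $p_i$, $i\in\mathbb Z$, on the intervals between successive reversal courses $c_i$ and $c_{i+1}$. It has two properties.

1. There are integers $j\ge1$ and $n$ with $c_{i+2j}=c_i+2\pi n$ and $p_{i+2j}(c+2\pi n)=p_i(c)$.
2. Adjacent branches agree at their junction. At all other sufficiently close courses of their common domain, the right branch exceeds the left one.

The second property holds because the difference of the two branches has zero value, zero derivative and positive second derivative at the junction.

Assume that no lens exists. Then the strict inequality in property 2 holds on the whole common domain, except at the junction.

Choose a branch $p_i$ with the shortest domain $[x,y]$. The domains of both neighbours contain $[x,y]$. By symmetry, assume that $p_i$ is a right branch, so that $c_i=y$ and $c_{i+1}=x$. Then

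$$p_{i-1}(x)<p_i(x)=p_{i+1}(x),\qquad p_{i+1}(y)<p_i(y)=p_{i-1}(y). \tag{9}$$

*Subcase 1: $j\ge2$.* Replace these three branches by the function equal to $p_{i-1}$ below $x$, to $\min(p_{i-1},p_{i+1})$ on $[x,y]$, and to $p_{i+1}$ above $y$. By (9), this function agrees with $p_{i-1}$ near $x$ and with $p_{i+1}$ near $y$. It is therefore a left branch, and both outer junctions keep property 2. Making this replacement in every period gives a chain with $j$ reduced by one. Repeat until $j=1$.

*Subcase 2: $j=1$.* Since $p_i$ has the shortest domain, $n\ge0$. If $n=0$, then $p_{i-1}=p_{i+1}$, contradicting (9). So $n>0$, and the domains of the left branches form a locally finite cover of $\mathbb R$.

By (9), each endpoint of a left branch is interior to the domain of another left branch that is strictly smaller there. The pointwise minimum of all the left branches is thus a left branch on $\mathbb R$. ∎

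### D. Arbitrary flights

We close the flight by changing the wind slightly.

Let a flight remain in $K$ forever, and let $\varepsilon>0$ be small. By compactness, there is a time interval of length $\tau\ge1$ whose end positions differ by less than $\varepsilon$ and whose end headings differ by less than $\varepsilon$ modulo $2\pi$.

Correct the heading mismatch linearly during the last unit of time. Then interpolate on a fine grid and replace any constant pieces by shallow tents. This gives a piecewise linear heading $\tilde\theta$ whose end values agree modulo $2\pi$, with

$$0<|\dot{\tilde\theta}|\le1+\varepsilon,\qquad\int|\tilde\theta-\theta|\,dt\le\varepsilon .$$

Define the constant wind

$$\tilde{\mathbf w}=-\frac1\tau\int(\cos\tilde\theta,\sin\tilde\theta)\,dt .$$

It differs from $(-w,0)$ by at most $2\varepsilon/\tau$. In this wind, $\tilde\theta$ produces a closed trajectory that stays within $3\varepsilon$ of the original one. Dilating space and time by $1+\varepsilon$ restores the turn-rate bound.

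We now have a flight as in Lemma 7 inside the dilated $3\varepsilon$-neighbourhood $K_\varepsilon$ of $K$. By Lemmas 5–7, $K_\varepsilon$ contains a translate of a half-moon or of an eight for the wind $\tilde{\mathbf w}$.

Let $\varepsilon\to0$. For eights we may normalise $A\in[0,2\pi]$, and we have $\pi\le A-B\le2\pi$. The centres and translations are bounded, and the conditions (6) pass to the limit. The curves depend continuously on these parameters and on the wind. A subsequence therefore converges to a translate of a half-moon or of an eight for the original wind, contained in $K$.

### E. Tightening the eight

Assume that $K$ contains no translate of either half-moon. Then it contains translates of eights, all with $A-B<2\pi$. By the compactness just used, one of them has a convex hull of least area.

Suppose that $\lambda_A>0$ and $\lambda_B>0$ for this eight. With $\gamma$ from Lemma 2, replace $\mathbf C$ by $\mathbf C-s\mathbf T(\gamma)$. This changes $q$ to

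$$q_s(c)=q(c)-s\sin(\gamma-c).$$

The zeros $A$ and $B$ are simple, so $q_s$ defines a nearby eight for small $s>0$. The values at $\gamma$ and $\gamma-\pi$ are unchanged, so Lemma 2 gives the same $\gamma$ for the new eight. On $(\gamma-\pi,\gamma)$ we have $q_s<q$.

Both hulls are centrally symmetric. Once their centres are aligned, Lemma 2 shows that the new hull is a proper subset of the old one. This contradicts minimality.

Hence $\lambda_A\lambda_B=0$. Taking the mirror image exchanges these two lengths. By Lemma 1, the eight is therefore a translate of $E_a$ or of its mirror image, for some $a\in[\theta_0,2\pi)$.

It remains to exclude $a\ge3\pi/2$. We show that the hull of $E_a$ then contains $M$. The tangent lines of $M$ with courses in $[0,A]$ are tangent lines of $E_a$, because $B<0$.

Let $c\in(A,2\pi)$. Then

$$h(c-\pi)\le c-\tfrac\pi2\le a\le h(c),$$

and $\mathbf N(c)\cdot\mathbf V(\theta)\le0$ on $[h(c-\pi),h(c)]$. By (5), $g(c)\le0$. Together with (1) and (4), this gives

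$$0\le q(c)\le q(c-\pi).$$

Since $c-\pi\in[B,A]$, the eight has two tangent lines parallel to $\mathbf T(c)$, at distance $q(c-\pi)$ on either side of $\mathbf C$. The tangent line of $M$ with course $c$ lies between them, so it meets the hull of $E_a$.

By Lemma 3 that hull contains $M$, contrary to our assumption. Thus $a<3\pi/2$, and $K$ contains a translate of a listed pattern. ∎
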